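# Confidence is not free: the limits of efficient high-probability algorithms for adversarial linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Luo, Wei and Zhang gave the first efficient algorithm with high-probability $\sqrt T$ regret for adversarial linear bandits on a general convex body in $\mathbb R^d$. It accesses the body through a $\nu$-self-concordant barrier. We determine how far the confidence term of such a guarantee can be improved.

Let $\kappa=\min\{\nu,d/\ln T\}$. Every algorithm that makes polynomially many barrier, membership and linear optimization queries can be forced to suffer regret $\Omega(\sqrt{d\kappa T\ln(1/\delta)})$ with probability more than $\delta$. At high confidence this exceeds the unrestricted minimax regret by a factor $\sqrt\kappa$, which can be almost $\sqrt d$. The bound has a small-loss version, which gives $\Omega(d\kappa\ln(1/\delta))$ even when the best action has zero loss.

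We match the lower bound with an oracle-efficient algorithm whose regret against an oblivious adversary is $O(d\sqrt{T\ln(\nu T)}+\sqrt{d\kappa T\ln(1/\delta)})$. Finally, under a standard complexity assumption, a super-polylogarithmic gap remains on polytopes given explicitly by linear programs.

## 1 Introduction

A bound on expected regret says little about a single run of a bandit algorithm, so one usually wants a bound that holds with probability $1-\delta$. For adversarial linear bandits on a general convex body, obtaining such a bound efficiently was open for a decade [2, 6].

Lee et al. [16] solved this problem by adding a lifting and an increasing learning rate to SCRiBLe [1]. Write $\lambda=\ln(1/\delta)$. Given a $\nu$-self-concordant barrier, their regret against an oblivious adversary is
$$\tilde O\big(d^2\nu\sqrt{T\lambda}+d^2\nu\lambda\big).$$
For nonnegative losses, $T$ can be replaced by the loss $L^\star$ of the best action. They handle adaptive adversaries by a union bound, which invokes the same guarantee with $\lambda\approx d\ln T$. They ask how much the dependence on the dimension can be reduced.

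If computation is ignored, the answer is known. Zimmert and Lattimore [26] achieve
$$O\big(d\sqrt{T\ln T}+\sqrt{dT\lambda}\big)\tag{1}$$
by exponential weights on a discretization of the body. It is natural to hope that an efficient algorithm achieves (1) too. We show that none does, and we identify the best confidence term that one can achieve.

First, we prove an unconditional lower bound (Theorem 3.2). Suppose that an algorithm makes $Q$ oracle queries, and let $\kappa=\min\{\nu,d/\ln Q\}$. Then with probability more than $\delta$ it can be forced to suffer regret
$$\Omega\big(\sqrt{d\kappa L^\star\lambda}+d\kappa\lambda\big).$$
So the two coefficients $d^2\nu$ in [16] can at best be reduced to $\sqrt{d\kappa}$ and $d\kappa$. For $\nu=d$ and polynomial $Q$, the lower bound exceeds (1) once $\lambda\gg\ln^2T$. At the confidence level needed for the union bound it is of order $d^{3/2}\sqrt T$, while (1) is $\tilde O(d\sqrt T)$.

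Second, we give an efficient algorithm whose confidence term is $O(\sqrt{d\kappa T\lambda})$, which matches the lower bound up to a constant (Theorem 3.5). Against adaptive adversaries it attains, with high probability, the $\tilde O(d\sqrt{\nu T})$ rate that SCRiBLe attains in expectation.

Third, the obstruction is not limited to oracles. Unless SAT has randomized quasi-polynomial algorithms, no polynomial-time algorithm comes within polylogarithmic factors of (1) on polytopes described by linear programs (Theorem 4.1).

**Techniques.** The hard body is a ball with a spike in a random direction. Such bodies are used to show that the diameter is hard to approximate from oracles [8]. We combine them with a change of measure, as in [12].

The main difficulty is that a barrier carries global information: its Hessian at the center already determines the body up to a factor $O(\nu)$. We show that a barrier can hide a spike of relative length $\sqrt\nu$ from exact queries, and that it cannot hide a longer one. The latter fact comes from a deterministic Hessian ascent with orthogonal increments, similar in form to Subag's algorithm for spherical spin glasses [23].

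**Related work.** Regret of order $d\sqrt T$ is unavoidable up to logarithms [10], even on very simple bodies [22], and it is efficiently attainable in expectation [13]. The high-probability lower bounds of [4, 12] are information-theoretic, so they cannot exceed (1).

Among efficient high-probability algorithms, Zimmert and Lattimore [26] obtain $\tilde O(d^2\sqrt T)$. Recent methods for convex bandits reach $d^{3/2}\sqrt T$ up to factors polylogarithmic in $T$ and $1/\delta$ [5, 14], and Mayo [18] obtains the optimal rate on the centered ball. Wei [24] points out that optimal exploration designs can be hard to compute. Our lower bounds show that, at high confidence, no algorithm can avoid this difficulty.

Our algorithm reuses several known ideas:

- continuous exponential weights [9, 13];
- bonuses proportional to the variance of the estimator [6, 26];
- linear upper bounds on such bonuses [2, 4, 26];
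- greedy maximization of a log-determinant [15, 25].

The reduction in Section 4 starts from the quadratic formulation of two-prover games [7, 11].

**Structure and notation.** Section 2 isolates the statistical argument on an example. Sections 3 and 4 apply it to barrier oracles and to explicit polytopes. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $B$ for the Euclidean unit ball. For a barrier $\psi$, we write $\|h\|_x=(h^\top\nabla^2\psi(x)h)^{1/2}$. Throughout, $\lambda=\ln(1/\delta)$ and $T\ge3$. The notation $O(\cdot)$ hides only universal constants.

## 2 A ball with a spike: an illustrating example

Let $\Omega\subset\mathbb R^d$ be a convex body. In round $t$ the learner plays a point of $\Omega$. At the same time the adversary picks $\ell_t$ with $\max_{u\in\Omega}|\langle u,\ell_t\rangle|\le1$. The learner sees only its own loss $y_t$. We set
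$$L^\star=\min_{u\in\Omega}\sum_{t=1}^T\langle u,\ell_t\rangle,\qquad \mathrm{Reg}=\sum_{t=1}^Ty_t-L^\star .$$
An oblivious adversary fixes the losses in advance. An adaptive adversary may react to past actions.

Our examples have the form $\Omega=[1,2]\times K$, where $K\subset\mathbb R^m$ is symmetric and $m=d-1$. Suppose that for a unit vector $v$, the maximum of $\langle x,v\rangle$ on $K$ is attained at $Rv$. For $\varepsilon\in(0,1]$, give the action $(a,x)$ the loss
$$\frac{\xi_t}{3}\Big(a-\frac{\varepsilon\langle x,v\rangle}{R}\Big)\in[0,1],\tag{2}$$
where the $\xi_t$ are independent with density $4(1-z)^3$ on $[0,1]$. The best action is $(1,Rv)$. Because the noise is multiplicative, this action has zero loss when $\varepsilon=1$.

Here is the intuition. A learner that knows no point of $K$ outside $B$ has regret of order $\varepsilon$ per round. If $v$ is random, each round gives it about $\varepsilon^2/(mR^2)$ nats of information. So with probability $e^{-\lambda}$, the feedback looks like pure noise for about $mR^2\lambda/\varepsilon^2$ rounds.

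To make this precise, fix a randomized strategy that chooses $(a_t,x_t)\in[1,2]\times\mathbb R^m$ from past feedback for $n$ rounds. Its *transcript* consists of its random seed and the feedback. Let $\mathbb P_v$ be the law of the run under (2), and let $\mathbb P_0$ be the law under the null feedback $y_t=\xi_ta_t/3$.

**Lemma 2.1.** *Let $R\ge2$ and $\lambda\ge4$. Let $v$ be a random unit vector with $\mathbb E[vv^\top]=I/m$ and $\mathbb E\langle x,v\rangle^4\le\sigma$ for all $x\in B$. For each $v$, let $E_v$ be an event determined by the transcript on which $x_1,\dots,x_n\in B$. Suppose that*
$$\mathbb E\big[\mathbb P_0(E_v)\big]\ge\frac12,\qquad \frac{n\varepsilon^2}{mR^2}\le\frac{\lambda}{400},\qquad \frac{n\varepsilon^4\sigma}{R^4}\le\frac1{256}.$$
*Then for some value of $v$, with $\mathbb P_v$-probability more than $e^{-\lambda}$, the event $E_v$ occurs and the regret against $(1,Rv)$ is at least $\varepsilon n/2304$.*

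Thus an algorithm with a good high-probability bound must find long actions even when its feedback is pure noise. The next two sections give two reasons why it may be unable to.

## 3 Generalization to barrier oracles

The learner is now told $d,\nu,T,\delta$, and it accesses $\Omega$ and a $\nu$-self-concordant barrier $\psi$ through an oracle. A query $z\in\mathbb R^d$ returns all of the following exactly:

- the point of $\Omega$ nearest to $z$, which gives membership and separation;
- $\psi(z)$, $\nabla\psi(z)$ and $\nabla^2\psi(z)$, if $z$ is an interior point;
- a minimizer of $\langle z,\cdot\rangle$ over $\Omega$;
- the minimizer of $\langle z,\cdot\rangle+\psi$.

A *$Q$-query algorithm* makes at most $Q$ queries in total and always plays in $\Omega$. Its computation is otherwise unrestricted. Up to the usual optimization error, the algorithms of [1, 16] are of this form with polynomial $Q$.

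**Hiding the spike from the barrier.** The Hessian of a self-concordant function cannot change abruptly. We therefore reduce the curvature along $v$ gradually, starting outside a thin slab. Given $\kappa$, let $\tau=4/\sqrt\kappa$ and define $\varphi$ by
$$\varphi(0)=\varphi'(0)=0,\qquad \varphi''(s)=\frac{2}{1+(|s|/\tau-1)_+^2}.$$
Then $\varphi(s)=s^2$ for $|s|\le\tau$, while $|\varphi'|=O(\tau)$ everywhere. For a unit vector $v$, put
$$f_v(x)=|x|^2-\langle x,v\rangle^2+\varphi(\langle x,v\rangle),\qquad K_v=\{f_v\le1\},\qquad \Omega_v=[1,2]\times K_v,$$
$$\psi_v(a,x)=-\ln(a-1)-\ln(2-a)-\tfrac\kappa2\ln(1-f_v(x)).$$
The same formulas with $v=0$ give $K_0=B$, $\Omega_0$ and $\psi_0$.

**Lemma 3.1.** *Let $\kappa\ge2500$, and let $v$ be a unit vector.*

1. *$K_v$ is a symmetric convex body containing $B$. The maximum of $\langle x,v\rangle$ on $K_v$ is attained at $Rv$, where $R\ge\sqrt\kappa/24\ge2$ does not depend on $v$.*
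2. *$\psi_v$ and $\psi_0$ are $\kappa$-self-concordant barriers for $\Omega_v$ and $\Omega_0$.*
3. *With a common tie-breaking rule, the two oracles agree on every query $(z_0,z)$ such that $z=0$ or $|\langle z,v\rangle|<\tau|z|$.*

Combining this with Lemma 2.1 gives our main result.

**Theorem 3.2.** *There is a universal $c>0$ with the following property. Let $Q\ge2$ and $\kappa=\min\{\nu,d/\ln Q\}\ge2500$. Let $0\le L\le T$ and $4\le\lambda\le\max\{d,\sqrt L\}$. For every $Q$-query algorithm, there are a convex body in $\mathbb R^d$, a $\nu$-self-concordant barrier for it, and a fixed sequence of losses with values in $[0,1]$ and $L^\star\le L$, such that with probability more than $\delta$,*
$$\mathrm{Reg}\ge c\min\big\{T,\ \sqrt{d\kappa L\lambda}+d\kappa\lambda\big\}.$$

Taking $L=T$ gives the worst-case bound, and taking $L=0$ gives the zero-loss bound. The algorithm may know $L$.

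**Longer spikes cannot be hidden.** The Dikin ellipsoid only excludes spikes of length more than $O(\nu)$, so one might expect a stronger construction to exist. The next lemma rules this out. Define
$$\alpha=\min\big\{4000\,\nu,\ 13\lceil(d+1)/\ln T\rceil\big\}.$$

**Lemma 3.3.** *Let $A:\mathbb R^d\to\mathbb R^{d+1}$ and $b:\mathbb R^d\to\mathbb R$ be affine. A deterministic procedure either returns $x\in\Omega$ with $|Ax|^2\ge b(x)$, or correctly certifies that*
$$|Au|^2\le\alpha\, b(u)\quad\text{for all }u\in\Omega.$$
*Unless it stops after its first query, we have $\min_\Omega b>\min_{u\in\Omega}|Au|^2$, and it makes $\mathrm{poly}(d,\nu,T)\cdot\ln(2\max_\Omega b/\min_\Omega b)$ queries.*

For constant $b$, this approximates the radius of $\Omega$ within a factor $O(\sqrt\nu)$.

**Our algorithm.** After an affine change of coordinates, we may assume that $B\subseteq\Omega\subseteq4\nu B$ (Appendix B.1). The losses then become affine functions $\ell_t:\Omega\to[-1,1]$.

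As in [16], we lift $x$ to $\mathbf x=(x,1)$. Write $\bar d=d+1$ and $M(\pi)=\mathbb E_{x\sim\pi}[\mathbf x\mathbf x^\top]$. When the learner samples from $\pi$, the usual estimate of the loss of $u$ has variance at most $\mathbf u^\top M(\pi)^{-1}\mathbf u$. Lemma 3.3 lets us bound this quantity by an affine function of $u$, while nearly prescribing the mean of $\pi$.

**Lemma 3.4.** *Fix $\zeta\in(0,1]$, and let $D=\bar d\ln(18\nu^2/\zeta)$. For $w\in\Omega$ and $\Lambda\ge0$, a procedure $\mathrm{Design}(w,\Lambda)$ returns a finitely supported distribution $\pi$ on $\Omega$, with mean $\bar\pi$, and an affine function $b$ such that*
$$\mathbf u^\top(\zeta I+M(\pi))^{-1}\mathbf u\le\alpha\, b(u)\quad\text{for all }u\in\Omega,$$
$$b(w)\le\bar d+1,\qquad \Lambda|\bar\pi-w|^2\le D,\qquad|\nabla b|\le2\sqrt{\Lambda D}.$$
*It takes $\mathrm{poly}(d,\nu,T,\Lambda,1/\zeta)$ steps.*

Because the resulting bonus is affine, the exponential weights distribution below stays log-concave.

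> **Algorithm 1: Exponential weights with a certified affine bonus**
>
> **Define:** $\iota=\ln(8\nu T)$, $\lambda_1=\lambda+\iota$, $\eta=\sqrt{\iota/T}$, $\gamma=\sqrt{\lambda_1/(\alpha\bar dT)}$, $\beta=2\gamma\alpha\bar d$, $\zeta=\beta/d$. If $T<10^4\alpha\bar d\lambda_1$, play $0$ in every round.
>
> **Initialize:** let $\pi_0$ be the distribution returned by $\mathrm{Design}(0,0)$, and let $\pi_\pm$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$.
>
> **For** $t=1,\dots,T$:
> 1. Let $p_t$ be the density on $\Omega$ proportional to $\exp(-\eta\sum_{s<t}g_s)$. Let $\hat p_t$ be the empirical distribution of polynomially many approximate samples from $p_t$, and let $w_t$ be its mean.
> 2. Compute $(\pi_t,b_t)=\mathrm{Design}(w_t,DT^2)$.
> 3. Play $x_t\sim P_t=(\frac12-\beta)(\hat p_t+\pi_t)+\beta\pi_0+\beta\pi_\pm$, and observe $y_t$.
> 4. Set $\hat\ell_t(u)=y_t\,\mathbf u^\top M(P_t)^{-1}\mathbf x_t$ and $g_t=\hat\ell_t-4\gamma\alpha\, b_t$.

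**Theorem 3.5.** *Algorithm 1 uses $\mathrm{poly}(d,\nu,T,\lambda)$ queries and real arithmetic or linear-algebra operations. Against an oblivious adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}=O\big(d\sqrt{T\ln(\nu T)}+\sqrt{d\alpha T\lambda}\big).$$
*When it is run with $\delta/(12\nu T)^d$ in place of $\delta$, then against an adaptive adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}=O\big(\sqrt{d\alpha T(d\ln(\nu T)+\lambda)}\big).$$

Suppose that $d,\nu,\lambda\le T$, so that the algorithm makes $Q=T^{O(1)}$ queries. Then $\alpha=O(\kappa)$ whenever Theorem 3.2 applies, and the two confidence terms agree up to a constant. The remaining term is needed, up to logarithms, even without a query limit [10, 22].

## 4 Generalization to explicit polytopes

A learner that is given a full description of $\Omega$ is not subject to Theorem 3.2. Lemma 2.1 still applies, however, because finding a long vector in a polytope is itself hard.

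The lemma needs long vectors in an isotropic family of directions. We obtain them by taking the convex hull of polynomially many signed permutations of one hard polytope. Running the bandit algorithm on pure noise then solves the hard instance. In this section algorithms are randomized Turing machines that read the binary digits of their feedback.

**Theorem 4.1.** *Fix $c_0\in(0,1)$. Consider an algorithm that is given $T$, $\delta$ and a rational description $\Omega=\{Gy:Cy\le h\}$ of a convex body in $\mathbb R^d$. Suppose that it runs in time polynomial in $T$, $\lambda$ and the length of the description. Suppose also that, against every oblivious adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}\le\exp\big((\ln (dT))^{c_0}\big)\sqrt{dT(d+\lambda)}.$$
*Then SAT has a randomized algorithm with one-sided error and quasi-polynomial expected running time.*

## 5 Conclusions

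For algorithms that access the action set through a barrier, the optimal confidence term is $\sqrt{d\min\{\nu,d/\ln T\}\,T\ln(1/\delta)}$. Without computational limits it is $\sqrt{dT\ln(1/\delta)}$.

Our results have three limitations.

- The lower bound gives nothing new at constant $\delta$. Against adaptive adversaries, our two bounds match only when $\lambda$ is at least of order $d$, up to logarithms.
- Algorithm 1 matches the lower bound in terms of $T$. We do not prove a matching upper bound in terms of $L^\star$.
- The running time of Algorithm 1 is a polynomial of large degree.

## A Omitted details for Section 2

### A.1 Proof of Lemma 2.1

Define
$$z_t=\frac{3y_t}{a_t},\qquad U_t=\frac1{1-z_t},\qquad h_t=\mathbb 1\{x_t\in B\}\,\frac{\varepsilon\langle x_t,v\rangle}{Ra_t}.$$
Given $v$, the variable $h_t$ is predictable, and $|h_t|\le1/2$. Under $\mathbb P_0$ we have $z_t=\xi_t$. Hence $\mathbb P_0(U_t>s)=s^{-4}$ for $s\ge1$, which gives
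$$\mathbb E_0U_t=\tfrac43,\qquad \mathbb E_0U_t^2=2,\qquad \mathbb E_0(4-3U_t)^2=2.$$

Under $\mathbb P_v$, if $x_t\in B$ then $z_t=(1-h_t)\xi_t$. Its conditional density is $4(1-h_t-z)_+^3/(1-h_t)^4$ for $z\ge0$. So on $E_v$, the likelihood ratio of the transcript under $\mathbb P_v$ relative to $\mathbb P_0$ is
$$Z=\prod_{t\le n}\frac{(1-h_tU_t)_+^3}{(1-h_t)^4}.$$
For $|s|\le1/2$ we have $-s-s^2\le\ln(1-s)\le-s$. Therefore, if $|h_t|U_t\le1/2$ for all $t$, then
$$\ln Z\ge\sum_th_t(4-3U_t)-3\sum_th_t^2U_t^2.\tag{3}$$

Now draw $v$ independently of a run under $\mathbb P_0$. The hypotheses give $\mathbb E\sum_th_t^2\le\lambda/400$ and $\mathbb E\sum_th_t^4\le1/256$. Each of the following four events has probability at most $1/16$.

1. *Some $t$ has $|h_t|U_t>1/2$.* The probability is at most $16\,\mathbb E\sum_th_t^4$.
2. *$\sum_th_t(4-3U_t)<-\lambda/4$.* This martingale has second moment at most $\lambda/200$, so Chebyshev's inequality gives $0.08/\lambda$.
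3. *$3\sum_th_t^2U_t^2>\lambda/4$.* Markov's inequality gives $24/400$.
4. *$\sum_tz_t<n/256$.* This requires more than half of the $z_t$ to be below $1/128$. Each is below $1/128$ with probability at most $1/32$, so Markov's inequality applies.

Let $G_v$ be the event that $E_v$ holds and none of these four events does. For some $v$ we have $\mathbb P_0(G_v)\ge1/4$. By (3),
$$\mathbb P_v(G_v)\ge\tfrac14e^{-\lambda/2}>e^{-\lambda}.$$

Under $\mathbb P_v$ and on $G_v$, the regret against $(1,Rv)$ in round $t$ is at least
$$\frac{\xi_t}{3}\Big(\varepsilon-\frac\varepsilon R\Big)\ge\frac{\varepsilon\xi_t}{6}\ge\frac{\varepsilon z_t}{9}.$$
Summing over $t$ gives at least $\varepsilon n/2304$. ∎

## B Omitted details for Section 3

### B.1 Preliminary for analysis

A convex $C^3$ function $\psi$ that tends to infinity at the boundary of its domain is *self-concordant* if $|D^3\psi(x)[h,h,h]|\le2\|h\|_x^3$. It is a *$\nu$-self-concordant barrier* if in addition $\langle\nabla\psi(x),h\rangle^2\le\nu\|h\|_x^2$. We use the following standard facts ([19, Chapter 4], [20, Chapter 2]) about a barrier $\psi$ for a convex body $\Omega$, for which necessarily $\nu\ge1$.

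- **(F1)** The Dikin ellipsoid $\{u:\|u-x\|_x\le1\}$ lies in $\Omega$.
- **(F2)** $\langle\nabla\psi(x),u-x\rangle\le\nu$ for all $u\in\Omega$.
- **(F3)** The conjugate $\psi^*$ is self-concordant on $\mathbb R^d$, and $\nabla^2\psi^*(\nabla\psi(x))=\nabla^2\psi(x)^{-1}$.
- **(F4)** Let $\phi$ be any self-concordant function, let $x,y$ be in its domain, and let $r$ be the local norm of $y-x$ at $x$. Then
$$\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle\ge\frac{r^2}{1+r}.$$
Moreover, $\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$ is at least $r-\ln(1+r)$, and it is at most $r^2$ when $r\le1/2$.

Let $x$ be an interior point, $u\in\Omega$ and $y=(x+u)/2$. By (F2), $\langle\nabla\psi(y),y-x\rangle=\langle\nabla\psi(y),u-y\rangle\le\nu$. Then (F4) gives $\nu+\frac12\langle\nabla\psi(x),x-u\rangle\ge\frac12\|u-x\|_x-1$. Therefore
$$\|u-x\|_x\le4\nu+\langle\nabla\psi(x),x-u\rangle.\tag{4}$$
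Applying (F1) and (4) at the minimizer of $\psi$ gives the normalization $B\subseteq\Omega\subseteq4\nu B$.

Bubeck and Eldan [9] proved that $\theta\mapsto\ln\int_\Omega e^{\langle\theta,x\rangle}dx$ is self-concordant, and that its conjugate is a self-concordant barrier for $\Omega$. Let $p\propto e^{\langle\theta,\cdot\rangle}$ on $\Omega$ have mean $\mu$, and let $g$ be affine. Applying (F4) to the first function and (F1) to the second gives
$$\ln\mathbb E_pe^{-g}\le-g(\mu)+\mathrm{Var}_p(g)\quad\text{if }\mathrm{Var}_p(g)\le\tfrac14,\tag{5}$$
$$\mathrm{Var}_p(g)\le g(\mu)^2\quad\text{if }g\ge0\text{ on }\Omega.\tag{6}$$
When $B\subseteq\Omega\subseteq4\nu B$, one can sample from $p$ within total variation distance $\epsilon$ using $\mathrm{poly}(d,\nu,|\theta|,\ln(1/\epsilon))$ membership queries and operations [17].

### B.2 Proof of Lemma 3.1

**Part 1.** The function $\varphi$ is even, strictly convex and $C^3$. Since $\varphi''\le2$, we have $\varphi(s)\le s^2$. So $K_v$ is a symmetric convex body containing $B$. Its extreme point in direction $v$ is $Rv$, where $R>0$ solves $\varphi(R)=1$. Integrating $\varphi''$ gives $|\varphi'|\le(2+\pi)\tau<6\tau$. Hence $R\ge1/(6\tau)=\sqrt\kappa/24$.

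**Part 2.** With $z=(|s|/\tau-1)_+$,
$$|\varphi'''(s)|=\frac{4z}{\tau(1+z^2)^2}\le\frac{\sqrt2}{\tau}\varphi''(s)^{3/2}.$$
It follows that $|D^3f_v[h,h,h]|\le(\sqrt2/\tau)\,(D^2f_v[h,h])^{3/2}$.

Let $F=-\ln(1-f_v)$. For $j=1,2,3$, let $A_j$ be the $j$-th derivative of $f_v$ in direction $h$, divided by $1-f_v$. The first three derivatives of $F$ in direction $h$ are
$$A_1,\qquad A_1^2+A_2,\qquad 2A_1^3+3A_1A_2+A_3.$$
Since $0<1-f_v\le1$, we have $|A_3|\le(\sqrt2/\tau)A_2^{3/2}$. Squaring both sides shows that $|2A_1^3+3A_1A_2|\le2(A_1^2+A_2)^{3/2}$. Thus
$$|D^3F|\le(2+\sqrt2/\tau)(D^2F)^{3/2}\le2\sqrt{\kappa/2}\,(D^2F)^{3/2},\qquad (DF)^2\le D^2F.$$
So $\frac\kappa2F$ is a $\frac\kappa2$-self-concordant barrier for $K_v$. The interval $[1,2]$ adds $2$ to the parameter, and $\kappa/2+2\le\kappa$. The same calculation covers $v=0$.

**Part 3.** All answers split over the product, so it suffices to compare $K_v$ with $B$. We break ties in linear minimization by choosing $a=1$ and $x=0$. The query $z=0$ then receives the same answers from both oracles.

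Now let $|\langle z,v\rangle|<\tau|z|$. The segment between $\pm z/|z|$ lies in the open slab $|\langle x,v\rangle|<\tau$, where $f_v=f_0$. So $\pm z/|z|$ are boundary points of both bodies, with the same normals. Both bodies are strictly convex, so the linear minimizers agree. The nearest points and the status of $z$ as an interior point also agree.

If $z$ is interior, it lies on this segment, so the barrier and its derivatives agree at $z$. The regularized minimizer for $B$ also lies on the segment. It therefore satisfies the first-order condition for $K_v$ as well. ∎

### B.3 Proof of Theorem 3.2

Since $\kappa\le\nu$, all the barriers of Lemma 3.1 are $\nu$-self-concordant. Note that $d\ge\kappa\ln2>1700$. Put $m=d-1$ and
$$L_0=\frac{mR^2\lambda}{400},\qquad n=\min\{T,\lfloor\max\{L,L_0\}\rfloor\},\qquad\varepsilon=\min\{1,\sqrt{L_0/n}\}.$$
Then $L_0\ge1$ and $L_0=\Omega(d\kappa\lambda)$.

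The adversary uses (2) for $n$ rounds and zero losses afterwards. If $L\le L_0$, then $\varepsilon=1$ and $L^\star=0$. Otherwise $n=\lfloor L\rfloor$ and $L^\star\le n\le L$. In both cases,
$$\varepsilon n=\Omega\big(\min\{T,\ L_0+\sqrt{L_0L}\}\big).\tag{7}$$

We apply Lemma 2.1 to the strategy obtained by running the algorithm *with the oracle for $(\Omega_0,\psi_0)$*. This strategy always has $x_t\in B$. Let $v$ be uniform on the sphere, so that we may take $\sigma=3/m^2$. Let $E_v$ be the event that all queries up to round $n$ satisfy the condition in Lemma 3.1(3). We check the three hypotheses.

*First hypothesis.* The null run is independent of $v$. By the standard bound on spherical caps, each query violates the condition with probability at most
$$2e^{-m\tau^2/2}=2e^{-8m/\kappa}\le2Q^{-7}.$$
Hence $\mathbb E[\mathbb P_0(E_v)]\ge1-2Q^{-6}\ge1/2$.

*Second hypothesis.* This is the inequality $n\varepsilon^2\le L_0$, which holds by the choice of $\varepsilon$.

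*Third hypothesis.* We have $n\varepsilon^4\le L_0^2/\max\{L_0,n\}$, and therefore
$$\frac{n\varepsilon^4\sigma}{R^4}\le\frac{3\lambda^2}{400^2\max\{L_0,n\}}.$$
If $\lambda\le d$, then $\lambda\le mR^2/2$, and so $\lambda^2\le200L_0$. If $\lambda\le\sqrt L$, then $\lambda^2\le2\max\{L_0,n\}$. In either case the right-hand side is at most $600/400^2<1/256$.

Fix the vector $v$ provided by Lemma 2.1. Couple the strategy with the true run on $(\Omega_v,\psi_v)$ by using the same seed and the same $\xi_t$. On $E_v$, the two runs receive the same oracle answers, so they coincide through round $n$. Later rounds add no regret.

Thus the true run has regret at least $\varepsilon n/2304$ with probability more than $\delta$. By averaging, the same holds for some fixed values of $\xi_1,\dots,\xi_n$. Together with (7), this proves the theorem. ∎

### B.4 Proof of Lemma 3.3

Call $x\in\Omega$ a *violator* if $|Ax|^2\ge b(x)$. The procedure stops as soon as one of the points it computes is a violator. We may therefore assume that none of them is.

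The first query finds a minimizer $u_0$ of $b$. Then $\min_\Omega b=b(u_0)>|Au_0|^2\ge0$. The second query finds $\max_\Omega b$. For every $r^2=2^jb(u_0)$ with $0\le j\le\lceil\log_2(\max_\Omega b/b(u_0))\rceil$, we will certify that
$$|Au|^2\le\alpha r^2/2\quad\text{for all }u\in\Omega\text{ with }b(u)\le r^2.\tag{8}$$
This suffices, because every $u\in\Omega$ has a level with $b(u)\le r^2\le2b(u)$. Fix $r$ from now on.

**Testing a direction.** To *test* a unit vector $e$, we maximize the two affine functions $\pm\langle e,Au\rangle-b(u)/r$ over $\Omega$. The maximizers are not violators, so both maxima are at most $\sup_{s\ge0}(s-s^2/r)=r/4$. Hence
$$|\langle e,Au\rangle|\le5r/4\quad\text{whenever }b(u)\le r^2.\tag{9}$$

**The case $\alpha=13\lceil\bar d/\ln T\rceil$.** This case uses a standard covering argument (cf. [8]). Split the $\bar d$ coordinates into at most $\lceil\bar d/\ln T\rceil$ groups of size at most $\lceil\ln T\rceil$. In each group, test a $\frac12$-net of the unit sphere, which has $T^{O(1)}$ points. By (9), the part of $Au$ in each group has norm at most $5r/2$. This gives (8).

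**The case $\alpha=4000\nu$.** For $\theta\in\mathbb R^{\bar d}$, let
$$\Phi(\theta)=\max_x\Big\{\langle\theta,Ax\rangle-\frac{\nu}{r^2}b(x)-\psi(x)\Big\}.$$
One query finds the maximizer $x=x_\theta$. Up to an affine term, $\Phi$ is $\psi^*$ composed with an affine map, so (F4) applies to it. If $A_0$ is the linear part of $A$, then
$$\nabla\Phi(\theta)=Ax,\qquad\nabla^2\Phi(\theta)=A_0\nabla^2\psi(x)^{-1}A_0^\top.$$
The optimality of $x$ gives, for every $u$,
$$\langle\nabla\psi(x),x-u\rangle=\langle\theta,Ax-Au\rangle-\frac\nu{r^2}\big(b(x)-b(u)\big).\tag{10}$$

Start from $\theta=0$. While there is a unit vector $e\perp\theta$ with $e^\top\nabla^2\Phi(\theta)e\ge16r^2/\nu$, add to $\theta$ the vector
$$h=\pm e\big/\sqrt{e^\top\nabla^2\Phi(\theta)e},$$
with the sign chosen so that $\langle Ax_\theta,h\rangle\ge0$. By (F4), each step increases $\Phi$ by at least $1-\ln2>0.3$. By orthogonality, each step increases $|\theta|^2$ by at most $\nu/(16r^2)$.

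*The ascent stops quickly.* After $i$ steps, write $x=x_\theta$, $k=|\theta|r/\nu$ and $s=\sqrt{b(x)}/r$. Then $i\ge16\nu k^2$, $|Ax|\le sr$ and $|Au_0|\le r$. Applying (F2) and (10) with $u=u_0$ gives
$$-\nu\le\nu k(s+1)-\nu s^2+\nu.$$
So $s^2\le2+k(s+1)$, which implies $s\le k+2$. By the convexity of $\Phi$,
$$4.8\,\nu k^2\le0.3\,i\le\Phi(\theta)-\Phi(0)\le\langle\theta,Ax\rangle\le\nu k(k+2).$$
Therefore $k\le1$, $s\le3$ and $i\le10\nu$.

*The final point gives the certificate.* When the ascent stops, test $\theta/|\theta|$ if $\theta\ne0$. Let $u\in\Omega$ satisfy $b(u)\le r^2$. By (9) and (10),
$$\langle\nabla\psi(x),x-u\rangle\le\nu k(s+5/4)+\nu\le6\nu.$$
Hence $\|u-x\|_x\le10\nu$ by (4). For every unit vector $e\perp\theta$, the Cauchy–Schwarz inequality and the stopping condition give
$$|\langle e,Au-Ax\rangle|\le\sqrt{e^\top\nabla^2\Phi(\theta)e}\;\|u-x\|_x\le40\sqrt\nu\,r.$$
Combining this with $|Ax|\le3r$ and (9), we obtain
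$$|Au|^2\le(40\sqrt\nu+3)^2r^2+(5r/4)^2\le2000\,\nu r^2.$$
This is (8). ∎

### B.5 Proof of Lemma 3.4

Starting from the point mass at $w$, we increase
$$F(\pi)=\ln\det(\zeta I+M(\pi))-\Lambda|\bar\pi-w|^2.$$
At each step, apply Lemma 3.3 with
$$Ax=(\zeta I+M(\pi))^{-1/2}\mathbf x,\qquad b(x)=\bar d+1+2\Lambda\langle\bar\pi-w,x-\bar\pi\rangle.$$
If it gives a certificate, return $(\pi,b)$.

Otherwise it returns a violator $x$. Let $\pi^s$ be the mixture that puts weight $1-s$ on $\pi$ and weight $s$ on $x$. The derivative of $F(\pi^s)$ at $s=0$ is
$$|Ax|^2-\mathrm{tr}\big((\zeta I+M(\pi))^{-1}M(\pi)\big)-2\Lambda\langle\bar\pi-w,x-\bar\pi\rangle\ \ge\ |Ax|^2-b(x)+1\ \ge\ 1.$$
Since $|\mathbf x|^2\le17\nu^2$ on $\Omega$, the second derivative is at least $-\Gamma$ on $[0,1]$, where $\Gamma=(34\nu^2/\zeta)^2+128\Lambda\nu^2$. Replacing $\pi$ by $\pi^{1/\Gamma}$ therefore increases $F$ by at least $1/(2\Gamma)$.

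The log-determinant always lies in $[\bar d\ln\zeta,\ \bar d\ln(18\nu^2)]$, an interval of length $D$. The penalty starts at zero. So there are at most $2\Gamma D$ updates, and $\Lambda|\bar\pi-w|^2\le D$ throughout. It follows that
$$|\nabla b|=2\Lambda|\bar\pi-w|\le2\sqrt{\Lambda D},\qquad b(w)=\bar d+1-2\Lambda|\bar\pi-w|^2\le\bar d+1.$$

Finally, on $\Omega$ we have $|Au|^2\ge1/(18\nu^2)$ and $b(u)\le\bar d+1+16\nu\sqrt{\Lambda D}$. So each call to Lemma 3.3 has polynomial cost. ∎

### B.6 Proof of Theorem 3.5

We first prove that for every fixed $u\in\Omega$, even against an adaptive adversary, with probability at least $1-\delta$,
$$\sum_t\big(\ell_t(x_t)-\ell_t(u)\big)=O\big(d\sqrt{T\iota}+W\big),\qquad\text{where } W=\sqrt{\alpha\bar dT\lambda_1}=\frac{\lambda_1}{\gamma}=\gamma\alpha\bar dT.\tag{11}$$

If $T<10^4\alpha\bar d\lambda_1$, then (11) is trivial, because the regret is at most $2T$. Otherwise
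$$\beta\le0.02,\qquad\eta\le0.01,\qquad\eta^2/\gamma\le0.01,$$
and $d$, $\alpha$, $D$, $1/\gamma$ and $1/\zeta$ are all at most $(\nu T)^{O(1)}$.

Let $\mu_t$ be the mean of $p_t$. The left-hand side of (11) is the sum of four terms:
$$\begin{aligned}
\text{PLAY}&=\textstyle\sum_t\big(\ell_t(x_t)-\ell_t(\mu_t)\big),\\
\text{DEVIATION}&=\textstyle\sum_t(\ell_t-\hat\ell_t)(\mu_t)+\sum_t\big(\hat\ell_t-\ell_t-4\gamma\alpha b_t\big)(u),\\
\text{BIAS}&=\textstyle4\gamma\alpha\sum_tb_t(\mu_t),\\
\text{REG-TERM}&=\textstyle\sum_t\big(g_t(\mu_t)-g_t(u)\big).
\end{aligned}$$
Below, $\mathbb E_t$ conditions on everything before $x_t$ is drawn, including $\ell_t$ and $P_t$.

#### B.6.1 Useful bounds

Let $q_t(x)=\mathbf x^\top M(P_t)^{-1}\mathbf x$. Since $M(\pi_\pm)\succeq I/d$,
$$M(P_t)\succeq\tfrac14M(\hat p_t)+\tfrac14M(\pi_t)+\beta M(\pi_0)+\zeta I.$$
Apply Lemma 3.4 to $\pi_t$, and to $\pi_0$, whose function $b$ is a constant at most $\bar d+1$. This gives, on all of $\Omega$,
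$$q_t\le4\alpha b_t,\qquad q_t\le\frac{\alpha(\bar d+1)}\beta\le\frac1\gamma.\tag{12}$$
Consequently, for $x\in\Omega$,
$$\mathbb E_t\hat\ell_t(x)=\ell_t(x),\qquad\mathbb E_t\hat\ell_t(x)^2\le q_t(x),\qquad|\hat\ell_t(x)|\le\sqrt{q_t(x)q_t(x_t)}\le1/\gamma.\tag{13}$$
Also $|\nabla b_t|\le2DT$. Hence every partial sum of the $g_t$ has oscillation at most $H$ on $\Omega$, for a deterministic $H$ with $1\le H\le(\nu T)^{O(1)}$.

By Hoeffding's inequality and [17], polynomially many samples ensure, with probability at least $1-e^{-\lambda_1}$, that for all $t$,
$$\|M(\hat p_t)-M(p_t)\|_{\rm op}\le\min\{\zeta,\ 1/(2DT)\}.$$
The last column of $M(\cdot)$ contains the mean. So on this event,
$$M(p_t)\preceq4M(P_t),\qquad q_t(\mu_t)\le4,\qquad|w_t-\mu_t|\le\tfrac1T,\qquad b_t(\mu_t)\le\bar d+2\le2\bar d.\tag{14}$$
In particular, $\text{BIAS}\le8W$. The concentration inequalities below do not rely on (14). We intersect their events with this one afterwards.

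#### B.6.2 Bounding PLAY and DEVIATION

Each $\ell_t$ is $1$-Lipschitz, because $B\subseteq\Omega$. Lemma 3.4 gives $|\bar\pi_t-w_t|\le1/T$. So under (14),
$$\mathbb E_t\ell_t(x_t)\le\ell_t(\mu_t)+4\beta+2/T.$$
By the Azuma–Hoeffding inequality, except with probability $e^{-\lambda_1}$,
$$\text{PLAY}\le\sqrt{2T\lambda_1}+4\beta T+2=O(W).$$

Next let $z_t\in\Omega$ be any points chosen before $x_t$ is drawn. By (13) and the inequality $e^s\le1+s+s^2$ for $|s|\le1$,
$$\mathbb E_t\exp\big(\pm\gamma(\hat\ell_t-\ell_t)(z_t)-\gamma^2q_t(z_t)\big)\le1.$$
So for either sign, except with probability $e^{-\lambda_1}$,
$$\pm\sum_t(\hat\ell_t-\ell_t)(z_t)\le\gamma\sum_tq_t(z_t)+W.$$
Use the minus sign with $z_t=\mu_t$ and the plus sign with $z_t=u$. In the second case, (12) shows that the bonus cancels the variance term. Hence
$$\text{DEVIATION}\le4\gamma T+2W=O(W).$$

#### B.6.3 Bounding REG-TERM

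By (14), $\mathbb E_{x\sim p_t}\hat\ell_t(x)^2\le4q_t(x_t)$. Since $b_t\ge0$ on $\Omega$, (6) and (14) show that $4\gamma\alpha b_t$ has standard deviation at most $4\beta\le1$ under $p_t$. So the standard deviation $\sigma_t$ of $g_t$ under $p_t$ satisfies
$$\sigma_t\le2\sqrt{q_t(x_t)}+1,\qquad\eta\sigma_t\le2\sqrt{\eta^2/\gamma}+\eta\le\tfrac12.$$

Let $G=\sum_tg_t$. Apply (5) to $\eta g_t$ and sum over $t$. This gives
$$\ln\frac{\int_\Omega e^{-\eta G}}{\mathrm{vol}(\Omega)}\le-\eta\sum_tg_t(\mu_t)+\eta^2\sum_t\sigma_t^2.$$
On the set $(1-1/H)u+\Omega/H\subseteq\Omega$ we have $G\le G(u)+1$. So the left-hand side is at least $-d\ln H-\eta(G(u)+1)$. Therefore
$$\text{REG-TERM}\le\frac{d\ln H}{\eta}+1+\eta\sum_t\big(8q_t(x_t)+2\big).$$

Since $\mathbb E_tq_t(x_t)=\bar d$ and $0\le\gamma q_t\le1$, we have $\mathbb E_te^{\gamma q_t(x_t)}\le e^{2\gamma\bar d}$. So except with probability $e^{-\lambda_1}$,
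$$\sum_tq_t(x_t)\le2\bar dT+W.$$
As $\ln H=O(\iota)$, we conclude that $\text{REG-TERM}=O(d\sqrt{T\iota}+W)$.

#### B.6.4 Putting everything together

The five exceptional events have total probability at most $5e^{-\lambda_1}\le\delta$. This proves (11). Since $\alpha=O(d)$, we have $W=O(\sqrt{d\alpha T\lambda}+d\sqrt{T\iota})$.

Against an oblivious adversary the best action is fixed in advance, so the first claim follows.

Against an adaptive adversary, apply (11) with confidence parameter $\delta/(12\nu T)^d$ to each point of a $(1/T)$-net of $\Omega$ of size at most $(12\nu T)^d$. The losses are $1$-Lipschitz, so passing to the net costs at most $1$. The second claim follows. ∎

## C Omitted details for Section 4

### C.1 Preliminary

A Label Cover instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\phi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling satisfies $e=(i,j)$ if $\phi_e$ maps the label of $i$ to the label of $j$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

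The PCP theorem and parallel repetition [21] give the following (see [3]). For every $c_1\in(0,1)$, there is a quasi-polynomial-time reduction from SAT to instances of some size $N$ in which all vertices of $U$ have the same degree. Satisfiable formulas give value $1$. Unsatisfiable formulas give value at most $s=2^{-\lfloor(\log_2N)^{c_1}\rfloor}$.

We fix $c_1\in(c_0,1)$, and we may assume that $N$ is large.

### C.2 Proof of Theorem 4.1

**The polytope.** Let $P$ be the polytope of all families of distributions $p_i$ on $\Sigma_U$ and $q_j$ on $\Sigma_V$ such that $\phi_e$ pushes $p_i$ forward to $q_j$ for every edge $e=(i,j)$. If $P$ is empty, the formula is unsatisfiable and we reject.

Otherwise, let $K_1$ be the projection of $P$ onto $p=(p_i)_{i\in U}$. We pad it with zero coordinates so that its ambient dimension is $m=2^k$, with $4\le m\le2N$. Every $p\in K_1$ satisfies $|p|^2\le|U|$. If the value is $1$, a satisfying labeling attains equality.

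Conversely, take any point of $P$ and sample all labels independently from it. An edge $e=(i,j)$ is satisfied with probability
$$\sum_ap_i(a)\,q_j(\phi_e(a))\ge|p_i|^2.$$
So if the value is at most $s$, regularity gives $|p|^2\le s|U|$ on all of $K_1$.

**Symmetrization.** Index the coordinates by $\mathbb F_2^k$. For $j,j'\in\mathbb F_2^k$, define the signed permutation
$$(g_{j,j'}p)_l=(-1)^{\langle j',l\rangle}p_{l+j}.$$
Averaging $(gp)(gp)^\top$ over $j'$ removes the off-diagonal entries, and averaging over $j$ equalizes the diagonal. Hence, for uniformly random $g$,
$$\mathbb E\big[(gp)(gp)^\top\big]=|p|^2I/m.\tag{15}$$

Let $K$ be the convex hull of the $2m^2$ sets $\pm gK_1$. It is symmetric, it is full-dimensional by (15), and it has the same radius as $K_1$. It is also a linear image of a polytope of size $\mathrm{poly}(N)$: take one scaled copy of $P$ for each of these sets, with nonnegative scales that sum to one. Set $\Omega=[1,2]\times K$ and $d=m+1$.

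**The test.** Run the bandit algorithm on $\Omega$ with $T=N^3$ and $\delta=4^{-d}$, so that $4\le d\le\lambda\le2d$. Give it the null feedback $y_t=\xi_ta_t/3$. The variable $\xi_t$ is distributed as the minimum of four independent uniform variables, so the digits of $y_t$ can be generated on demand in polynomial expected time. Accept if some action has $|x_t|^2>s|U|$.

An unsatisfiable formula is never accepted. Suppose, for a contradiction, that a satisfiable formula is accepted with probability less than $1/2$.

Measure lengths in units of $\sqrt{s|U|}$. Then $K$ has radius $R=s^{-1/2}$, and $4\le R^2\le N$. Let $p$ be a longest point of $K_1$, and let $v=gp/R$ for uniformly random $g$. The maximum of $\langle x,v\rangle$ on $K$ is attained at $Rv$, so (2) defines valid losses. By (15), $\mathbb E[vv^\top]=I/m$, and we may take $\sigma=1/m$.

Apply Lemma 2.1 with $n=T$, with $E_v$ the event of rejection, and with
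$$\varepsilon^2=\frac{mR^2\lambda}{400T}\le1.$$
The first two hypotheses are immediate. For the third, $m\le2N$ and $\lambda\le6N$ give
$$\frac{T\varepsilon^4}{mR^4}=\frac{m\lambda^2}{400^2\,T}\le\frac{72}{400^2}<\frac1{256}.$$

So against some oblivious adversary, with probability more than $\delta$,
$$\mathrm{Reg}\ge\frac{\varepsilon T}{2304}=\Omega\big(s^{-1/2}d\sqrt T\big).$$
The assumed guarantee is at most $\exp(O((\ln N)^{c_0}))\,d\sqrt T$. Since $c_0<c_1$, this is smaller for large $N$, a contradiction.

Hence satisfiable formulas are accepted with probability at least $1/2$. The test runs in expected time $\mathrm{poly}(N)$, which is quasi-polynomial in the size of the formula. ∎
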